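# Sharp Model-Free Extrapolation of Risk for Stochastic Safety-Critical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety requirements concern long horizons, while tests are run over short ones. Physics-informed estimators bridge this gap with a partial differential equation (PDE), which requires knowing the dynamics and the safe set. We ask what the short-term risk implies when neither is known. For time-invariant, uniformly elliptic diffusions, we prove that an effective distance to failure, computed from the risk alone, shrinks no faster than the convection speed plus an explicit diffusive term. Without convection, a risk $p$ at horizon $T_0$ grows to at most $p^{T_0/T}$ at horizon $T$, up to a power of $\log(1/p)$. This exponent holds for every safe set, however anisotropic or rapidly varying the noise. With convection, we determine the worst-case long-term risk to the same precision, and hence the number of failure-free short tests needed to certify long-term safety. We also show that a bound on the drift cannot replace the bound on the convection. The main tool is a Hamilton-type estimate that has the optimal leading constant and needs no curvature assumption.

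## I. Introduction

Wang, Chern and Nakahira [1] showed that long-term risk probabilities can be learned from short-term samples with few failures. They characterize four such probabilities by a convection-diffusion equation and impose it on a neural network over the whole state-time domain. Their guarantee therefore rests on the model, and it leaves open how much the short-term samples establish by themselves. If a system almost never fails in one minute, how likely can it be to fail in two?

Let $R(T)$ be the probability of failure by time $T$. We answer the question through the quantity
$$d(T)=\sqrt{2T\log(4/R(T))}.$$
We show that $d$ decreases at a rate of at most $b+O(\sqrt{n\log(2\kappa)/T})$, where $n$ is the dimension, $\kappa$ is the condition number of the noise, and $b$ bounds the convection field in the PDE of [1] (Theorem 1). Nothing else about the system enters. A finer version bounds $R(T)$ in terms of $R(T_0)$ and is attained up to logarithmic factors (Theorems 2 and 5). Restoring forces need not be counted in $b$ (Theorem 3). On the other hand, the bound can fail badly for driftless systems with large convection (Theorem 6). As an application, certifying risk $\varepsilon$ at horizon $T$ when $b=0$ takes about $\varepsilon^{-T/T_0}$ failure-free tests of length $T_0$ (Corollary 1).

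Section II reviews earlier work, and Sections III and IV set up the problem. Section V states the bounds, Section VI analyzes their optimality, and Section VII concludes. All proofs are in the Appendix.

## II. Related Work

### A. Long-Term Risk Estimation

The method of [1] has been extended to families of systems and to processes with jumps and memory [2], [3]. Barrier certificates [4], including recent sample-based ones [5], bound risk by verifying inequalities across the state space. These approaches use the dynamics and the safe set.

For a fixed system and a regular target, Varadhan's formula identifies the limit of $d(T)$ as $T\to0$ with a geodesic distance [6]–[8]. This suggests the exponent $T_0/T$, as does rescaling time in the small-noise action of [9]. However, these limits are not uniform over systems or targets, so they cannot be applied to a measured probability. Our bounds hold at finite horizons and uniformly over both.

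### B. Parabolic Estimates

For solutions $0<u\le1$ of the heat equation on a compact manifold, Hamilton [10] proved $t\,\partial_tu\le\theta u\log(e/u)$ for $t\le1$. Lu, Wu and Zhang [11] use this with $\theta=e^{K}\max\{n,4\}$, where $-K$ is a lower bound on the Ricci curvature, to obtain backward Harnack inequalities. Integrating it gives the exponent $(T_0/T)^\theta$. Under nonnegative Ricci curvature, the optimal leading constant $1$ follows from the reverse logarithmic Sobolev inequality of Bakry and Ledoux [12].

Without curvature bounds, Aronson's estimates [13] lose a constant factor in the exponent. The recent time-derivative bounds of Baudoin and Yang [14] have constants that depend on an assumed Li–Yau inequality. To our knowledge, Theorem 4 is the first bound of this kind with leading constant $1$ that depends only on ellipticity and a bound on the convection. The results above also concern the state at a single time, whereas risk is a first-passage probability.

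Two ingredients of our proof are borrowed. Lemma 1 consists of nonreversible forms of the energy and action identities for Schrödinger bridges [15], [16]. The comparison of entropy with a moment in Lemma 2 follows an idea of Nash [17].

## III. Preliminaries

We write $[s]_+=\max(s,0)$, and $\partial^+$ for the upper right Dini derivative. The class $C_b^\infty$ consists of smooth functions that are bounded together with all their derivatives. The standard Gaussian tail is denoted by $\mathsf Q$.

For a smooth density $\rho$ on $\mathbb R^n$, let $S=-\int\rho\log\rho$ and $\mathcal N=e^{2S/n}/(2\pi e)$. We use Stam's inequality and the Gaussian maximum entropy bound [18]. Whenever the integrals are finite, and for every $x\in\mathbb R^n$,
$$\int|\nabla\log\rho|^2\rho\ge\frac n{\mathcal N},\qquad \mathcal N\le\frac1n\int|y-x|^2\rho(y)\,dy.\tag{1}$$

## IV. Problem Statement

### A. System Description

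Consider the system
$$dX_t=f(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_t\in\mathbb R^n,\tag{2}$$
with an arbitrary initial distribution. As in [1], we write its generator in convection-diffusion form:
$$Av=\tfrac12\nabla\cdot(D\nabla v)+c\cdot\nabla v,\qquad D=\sigma\sigma^\top,\quad c=f-\tfrac12\nabla\cdot D.$$
We call $c$ the *convection*. It equals the drift $f$ when the noise is additive.

**Assumption 1.** The functions $f$ and $\sigma$ are bounded and Lipschitz. For some $\lambda>0$, almost everywhere,
$$\lambda I\preceq D\preceq\kappa\lambda I,\qquad c^\top D^{-1}c\le b^2.\tag{3}$$

Neither $\lambda$ nor the Lipschitz constants will appear in our bounds.

**Definition 1 (Risk and Effective Distance).** For an open or closed set $U\subset\mathbb R^n$, let
$$R(T)=\mathbb P(X_t\in U\text{ for some }t\in[0,T]).$$
For $p\in(0,1]$ let $B_p=\sqrt{2\log(4/p)}$, and set $B_0=\infty$. The *effective distance* is $d(T)=\sqrt T\,B_{R(T)}$.

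Given a barrier function $\phi$, the choices $U=\{\phi<\ell\}$, $\{\phi\le\ell\}$ and $\{\phi\ge\ell\}$ give all four probabilities of [1] or their complements. Let $\mathcal S(n,\kappa,b)$ be the class of all systems, initial distributions and sets $U$ as above.

*Remark 1.* If the coefficients are smooth and the complement of $U$ is bounded, (3) is needed only on a neighborhood of its closure. Indeed, one may replace $(D,c)$ by $(\chi D+(1-\chi)\lambda I,\chi c)$ for a cutoff $\chi$ without changing $R$.

### B. Objective and Scope

Fix $0<T_0<T$ and let $\alpha=T_0/T$. We address two questions.

- Given only $n$, $\kappa$, $b$ and $R(T_0)=p$, how large can $R(T)$ be?
- How many failure-free tests of length $T_0$ certify that $R(T)\le\varepsilon$?

## V. Characterization of Risk Growth

Throughout, let
$$\nu=\sqrt n\,\Big(1+\sqrt{\tfrac12\log(2\kappa)}\Big).$$

### A. Systems with Bounded Convection

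The first result limits how fast the effective distance can shrink.

**Theorem 1.** *Under Assumption 1,*
$$d(T)\ge d(T_0)-b(T-T_0)-2(\nu+2)\big(\sqrt T-\sqrt{T_0}\big).\tag{4}$$

The two losses in (4) have the size of the distances that the state can travel by convection and by diffusion. A measured risk can therefore stand in for the geometric distance to failure, even if $U$ is a dense union of tiny obstacles.

For rare events the diffusive loss can be reduced. Define
$$\Pi(p)=\exp\Big(-\frac{[\sqrt{T_0}\,B_p-b(T-T_0)]_+^2}{2T}\Big),\qquad K(p)=\Big(\frac{\sqrt\kappa}{n}\Big)^{n/2}(2B_p+2\nu)^{n+3}.$$

**Theorem 2.** *Under Assumption 1, if $R(T_0)=p>0$, then*
$$R(T)\le4K(p)^{1-\alpha}\,\Pi(p).\tag{5}$$
*In particular, if $b=0$, then $R(T)\le(4K(p))^{1-\alpha}\,p^{T_0/T}$.*

The factor $K(p)$ grows like a power of $\log(1/p)$. The dimension and the condition number affect only this factor.

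### B. Systems with Restoring Forces

A stabilizing force can make $b$ large when the noise is small. Such a force can be removed from $b$.

**Theorem 3.** *Let $f,D,V\in C_b^\infty$, $\lambda I\preceq D\preceq\kappa\lambda I$ and $X_0=x$. Suppose $c=c_0-D\nabla V$, where*
$$c_0^\top D^{-1}c_0\le b^2,\qquad V(y)\ge V(x),\qquad\lambda|\nabla V(y)|\le\omega|y-x|$$
*everywhere. Then (4) and (5) hold with $\kappa$ replaced by $2\kappa(1+2\kappa\omega T)$ in $\nu$ and $K$.*

For example, consider a gradient system with isotropic additive noise, started at a global minimum of its potential. We may take $b=0$ and let $\omega$ be the Lipschitz constant of $f$. The law $p^{T_0/T}$ then holds uniformly in the noise level.

### C. The Underlying Parabolic Estimate

The bounds above come from an estimate for the PDE without boundary conditions. Let
$$L(\beta)=n\log\frac{2\kappa^{1/4}(\beta+\nu)}{\sqrt n},\qquad\Lambda(\beta)=\min\{\nu\beta,L(\beta)\}.$$

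**Theorem 4.** *Let $f,D,g\in C_b^\infty$, with $0<\inf g\le g\le1$, and assume (3). Let $u(x,t)=\mathbb E_x[g(X_t)]$ and $\beta=\sqrt{2\log(1/u)}$. Then, for all $x$ and all $t>0$,*
$$\frac{t\,\partial_tu}{u}\le\frac{\beta^2}2+b\sqrt t\,\beta+\Lambda(\beta).\tag{6}$$

The proof reweights trajectories by $g(X_t)$. The ratio $\partial_tu/u$ is a conserved energy of the reweighted flow, and we bound it by the length of that flow. Derivatives of the coefficients never have to be estimated.

## VI. Optimality Analysis

### A. Extremal Systems

**Theorem 5.** *The following hold for every $\kappa\ge1$.*

1. *For all $n$, $b$, $T_0<T$ and $p\in(0,1)$, some member of $\mathcal S(n,\kappa,b)$ has $R(T_0)=p$ and*
$$R(T)\ge\frac{\Pi(p)}{3(1+B_p)}.$$
2. *For Brownian motion leaving a ball from its center, with $n,T_0,T$ fixed and $p=R(T_0)\to0$,*
$$R(T)\asymp B_p^{(n-2)(1-\alpha)}\,p^\alpha.$$
3. *If $d(T)+\gamma\sqrt{nT}$ is nondecreasing for all members of $\mathcal S(n,\kappa,0)$ and all large $n$, then $\gamma\ge\sqrt{2+\log\kappa}$.*

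By Theorem 2 and part 1, the worst-case long-term risk is $\Pi(p)$ up to a power of $\log(1/p)$, uniformly in $b$, $T_0$ and $T$. The example in part 1 is Brownian motion with constant drift, which is the main benchmark in [1]. That benchmark is thus nearly the worst case in the whole class.

Part 2 shows that the power $n+3$ in $K(p)$ cannot be lowered below $n-2$. Part 3 shows that the order $\sqrt{n\log(2\kappa)}$ in (4) is necessary. As $n\to\infty$, our coefficient $2(\nu+2)$ exceeds the lower bound by a factor of less than $2.3$, for every $\kappa$.

### B. Drift Versus Convection

A bound on $f$ may look more natural than a bound on $c$. It gives no exponent that is uniform in $\kappa$.

**Theorem 6.** *Let $T>T_0$ and $\theta>0$. There is a sequence of planar systems with $f=0$, smooth $\sigma$, a common ellipticity bound $\kappa$ and half-planes $U$, such that $R(T_0)\to0$ and $R(T)\ge R(T_0)^\theta$.*

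### C. Certification from Short Tests

Suppose we certify $R(T)\le\varepsilon$ when $M$ independent tests of length $T_0$ show no failure. Fix $\delta_0\in(0,1)$. Let $M^*(\varepsilon)$ be the least $M$ for which every member of $\mathcal S(n,\kappa,b)$ with $R(T)>\varepsilon$ is certified with probability at most $\delta_0$.

**Corollary 1.** *As $\varepsilon\to0$ with all other parameters fixed,*
$$\log M^*(\varepsilon)=\frac{\big(\sqrt{2T\log(1/\varepsilon)}+b(T-T_0)\big)^2}{2T_0}+O\big(\log\log(1/\varepsilon)\big).$$

For $b=0$, testing over half of the required horizon therefore squares the number of tests, up to logarithms.

## VII. Conclusion

Short-term risk constrains long-term risk without a model, and we have determined this constraint up to logarithmic factors. The result is a baseline for estimators such as that of [1]: any substantially stronger guarantee must use further information, such as the PDE or data from other states. Our constants are explicit but conservative at moderate risk levels. The exact power of the logarithm remains open, and degenerate noise is not covered.

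## Appendix: Proofs

### A. Proof of Theorem 4

Replacing $X_s$ by $X_{ts}/\sqrt{\lambda t}$ preserves $\kappa$ and changes $b$ to $b\sqrt t$. We may therefore assume $t=\lambda=1$.

Fix $x$. For $\eta>0$, let $q_0$ be the probability density proportional to $\exp(-\sqrt{1+|y-x|^2/\eta^2})$. For $s\in[0,1]$, let $v_s=u(\cdot,1-s)$, and let $q_s$ solve
$$\partial_sq=\tfrac12\nabla\cdot(D\nabla q)-\nabla\cdot(cq).$$
The ratio $q_s/q_0$ solves a uniformly parabolic equation with $C_b^\infty$ coefficients and initial value $1$. By the maximum principle and Schauder estimates, $q_s/q_0$ and $v_s$ belong to $C_b^\infty$ and are bounded away from zero, uniformly in $s$. Since $q_0$ decays exponentially and $\nabla\log q_0\in C_b^\infty$, all differentiations and integrations by parts below are justified.

Set
$$u_\eta=\int q_0v_0,\qquad H_\eta=\frac1{u_\eta}\int q_0Av_0,\qquad\beta_\eta=\sqrt{2\log(1/u_\eta)}.$$
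As $\eta\to0$, these converge to $u$, $H:=\partial_tu/u$ and $\beta$, evaluated at $(x,1)$. Define
$$\rho_s=\frac{q_sv_s}{u_\eta},\qquad k=D\nabla\log v,\qquad o=\tfrac12D\nabla\log\rho,\qquad j=c+k-o.$$
For vector fields we use the inner product $\langle\xi,\zeta\rangle=\int\xi^\top D^{-1}\zeta\,\rho_s$ and its norm $\|\cdot\|$. Let $S(s)$ and $\mathcal N(s)$ be the entropy and entropy power of $\rho_s$.

**Lemma 1.** *The densities $\rho_s$ satisfy $\partial_s\rho+\nabla\cdot(\rho j)=0$. Moreover,*
$$H_\eta=\langle j,k\rangle-\tfrac12\|k\|^2\quad\text{for every }s,\tag{7}$$
$$\int_0^1\|k\|^2ds\le\beta_\eta^2,\tag{8}$$
$$\|j\|^2=\|c+k\|^2+\dot S-\|o\|^2.\tag{9}$$

*Proof.* Since $\partial_sv=-Av$,
$$\partial_s(qv)=\nabla\cdot\big(\tfrac12vD\nabla q-\tfrac12qD\nabla v-cqv\big).$$
This is the continuity equation. The function $Av$ solves the same equation as $v$, so $\int q_sAv_s$ is constant in $s$. Integration by parts gives
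$$H_\eta=\langle c-\tfrac12D\nabla\log q,\,k\rangle=\langle j-\tfrac12k,\,k\rangle,$$
which is (7). It follows that
$$\frac d{ds}\int\rho\log v=\langle j,k\rangle-H_\eta=\tfrac12\|k\|^2.$$
Now $\log v_1\le0$, while $\int\rho_0\log v_0\ge\log u_\eta$ by Jensen's inequality. This proves (8). Finally, $\dot S=-2\langle j,o\rangle$, and expanding $\|j+o\|^2=\|c+k\|^2$ gives (9). ∎

Let $r_\eta=\int_0^1\|j\|\,ds$ be the length of the flow. Put $r=\limsup_{\eta\to0}r_\eta$ and $G=b+\beta$.

**Lemma 2.** *We have $r\le G+\nu$ and $r^2\le G^2+2L(G)$.*

*Proof.* Let $m(s)^2=\int|y-x|^2\rho_s$. Then $m(0)=O(\eta)$, because $\rho_0\le q_0/\inf g$. The continuity equation and $D\preceq\kappa I$ give $\dot m\le\sqrt\kappa\,\|j\|$. By (1) and $D\succeq I$,
$$\|o\|^2\ge\frac n{4\mathcal N},\qquad\mathcal N(1)\le\frac{(m(0)+\sqrt\kappa\,r_\eta)^2}n.\tag{10}$$

Fix $\delta\in(0,1]$. Let $w(s)=\min\{1,\sqrt{s/\delta}\}$ and $E=\int_0^1w\|j\|^2ds$. Since $\int_0^1w^{-1}ds=1+\delta$, the Cauchy–Schwarz inequality gives $r_\eta^2\le(1+\delta)E$.

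On $(0,\delta)$ we have $w=2s\dot w$. Also $\log\mathcal N+s/\mathcal N\ge1+\log s$, and $\int_0^\delta\dot w(1+\log s)\,ds=\log\delta-1$. Integrating $\dot S=\frac n2\frac d{ds}\log\mathcal N$ by parts therefore gives
$$\int_0^1w(\dot S-\|o\|^2)\,ds\le\frac n2\Big[\log\mathcal N(1)-\int_0^\delta\dot w\Big(\log\mathcal N+\frac s{\mathcal N}\Big)ds\Big]\le\frac n2\log\frac{e\mathcal N(1)}\delta.\tag{11}$$
By (3) and (8), $\int_0^1\|c+k\|^2ds\le(b+\beta_\eta)^2$. Multiplying (9) by $w$ and integrating, we obtain
$$\frac{r_\eta^2}{1+\delta}\le E\le(b+\beta_\eta)^2+\frac n2\log\frac{e\,(m(0)+\sqrt\kappa\,r_\eta)^2}{n\delta}.$$
In particular $r_\eta$ stays bounded as $\eta\to0$.

Put $z=r/\sqrt n$. If $z\le1$, both claims hold, because $\nu\ge\sqrt n$ and $2L\ge2n\log2\ge n$. If $z>1$, we let $\eta\to0$ and then choose $\delta=1/(2z^2)$. Using $1/(1+\delta)\ge1-\delta$, we get
$$z^2\le\frac{G^2}n+1+\frac12\log(2\kappa)+2\log z.\tag{12}$$
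Since $\log z\le z-1$, this implies $(z-1)^2\le G^2/n+\frac12\log(2\kappa)$. Hence $r\le G+\nu$. Substituting this bound into the logarithm in (12), and using $e^{1/2}2^{1/4}<2$, gives the second claim. ∎

*Proof of Theorem 4.* We may assume $H>\beta^2/2$. Then $H_\eta>\beta_\eta^2/2$ for small $\eta$. By (7), $\|k\|>0$ and
$$\|j\|\ge\frac{H_\eta}{\|k\|}+\frac{\|k\|}2.$$
The function $y\mapsto H_\eta/y+y/2$ is convex, and it decreases on $(0,\beta_\eta]$. By (8), $\int_0^1\|k\|\,ds\le\beta_\eta$. Jensen's inequality thus gives $r_\eta\ge H_\eta/\beta_\eta+\beta_\eta/2$. In the limit,
$$H\le\beta r-\beta^2/2,\tag{13}$$
and in particular $\beta>0$.

Since $L$ is concave and $L(0)>0$, the ratio $L(y)/y$ is decreasing. Lemma 2 therefore gives
$$r\le G+\min\{\nu,L(G)/G\}\le b+\beta+\Lambda(\beta)/\beta.$$
Inserting this into (13) proves (6). ∎

### B. Proof of Theorems 1 and 2

The next lemma passes from a single time to first passage. It uses only the time-homogeneous Markov property.

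**Lemma 3.** *Let $\mu\ge1$ and $\gamma\ge0$. Suppose that for every Borel $g:\mathbb R^n\to[0,1]$,*
$$t\mapsto t^{-\mu}\big(\mathbb E[g(X_t)]+\gamma/\mu\big)\quad\text{is nonincreasing on }(0,T].\tag{14}$$
*Then*
$$T\,\partial^+R(T)\le\big(\mu+\log_2(1+\mu)+2\big)R(T)+2\gamma.$$

*Proof.* Let $\tilde R(t)$ be the probability of visiting $U$ during $[t,T]$, so that $0\le\tilde R\le R(T)$. Put
$$M(t)=t^{-\mu}\big(\tilde R(t)+\gamma/\mu\big),\qquad\Delta_h=R(T+h)-R(T).$$

Fix $0<t<t+h\le T$, and let $g(y)$ be the probability of visiting $U$ within time $T-t$ from $y$. Then $\mathbb E[g(X_t)]=\tilde R(t)$, and $\mathbb E[g(X_{t+h})]$ is the probability of a visit during $[t+h,T+h]$. The latter event contains two disjoint events:

- a visit during $[t+h,T]$;
- a visit during $(T,T+h]$, with none during $[0,T]$.

Hence $\mathbb E[g(X_{t+h})]\ge\tilde R(t+h)+\Delta_h$, and (14) yields
$$(t+h)^{-\mu}\Delta_h\le M(t)-M(t+h).$$

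Fix $t_0\in(0,T)$. Sum over the points $t=T-h,T-2h,\dots$ that are at least $t_0$, and let $h\to0$. This gives
$$\partial^+R(T)\int_{t_0}^Tt^{-\mu}dt\le t_0^{-\mu}R(T)+\frac\gamma\mu\big(t_0^{-\mu}-T^{-\mu}\big).$$
The integral is at least $t_0(t_0^{-\mu}-T^{-\mu})/\mu$. Choosing $(T/t_0)^\mu=1+\mu$, we find
$$T\,\partial^+R(T)\le(1+\mu)^{1/\mu}\big((1+\mu)R(T)+\gamma\big).$$
Finally, $(1+\mu)^{1/\mu}=2^y$ with $y=\log_2(1+\mu)/\mu\in(0,1]$, and $2^y\le1+y\le2$. ∎

**Lemma 4.** *Under Assumption 1, let $R(T)>0$ and $B=B_{R(T)}$. Then*
$$\frac{T\,\partial^+R(T)}{R(T)}\le\frac{B^2}2+b\sqrt T\,B+\min\big\{(\nu+2)B,\ \log K(R(T))\big\}.\tag{15}$$

*Proof. Step 1: a linear majorant.* Note that $B\ge\sqrt{2\log4}>1.665$. Let $\Lambda_*(\beta)$ be either $\nu\beta$ or $\Lambda(\beta)$. Both functions are concave and nondecreasing, vanish at $0$, and satisfy $\Lambda_*(B)\ge1$.

Let $a\beta+a_0$ be a supporting line of $b\sqrt T\beta+\Lambda_*(\beta)$ at $\beta=B$. Then $a\ge0$ and $0\le a_0\le\nu B$, with $a_0=0$ for the first choice. Set
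$$\xi=1+a/B,\qquad\Xi=B^2/2+aB+a_0,\qquad\mu=\Xi-\xi,\qquad\gamma=\xi R(T)/4.$$
We have
$$\mu=(B^2/2-1)+aB(1-B^{-2})+a_0\ge0.38+0.63\,\Lambda_*(B)\ge1.$$

Let $u\in(0,1]$ and $\beta=\sqrt{2\log(1/u)}$. Then $a\beta\le aB/2+a\beta^2/(2B)$. The tangent to $u\log(1/u)$ at $R(T)/4$ gives
$$u\beta^2/2\le u(B^2/2-1)+R(T)/4.$$
Together these imply $u(\beta^2/2+a\beta+a_0)\le\mu u+\gamma$. Under the hypotheses of Theorem 4, we conclude that $t\,\partial_tu\le\mu u+\gamma$ for $t\le T$. This is (14) for smooth data and a deterministic initial state.

*Step 2: approximation.* Mollifying $f$ and $D$ with the same kernel also mollifies $c$. This preserves (3), because its second condition is the convex constraint $cc^\top\preceq b^2D$. The law of $X$ is unchanged if $\sigma$ is replaced by the Lipschitz matrix $D^{1/2}$. The mollified drifts and the square roots of the mollified matrices converge uniformly, so the solutions converge by Gronwall's inequality.

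Thus (14) holds under Assumption 1 for $g$ as in Theorem 4. It extends to all initial distributions by integration. It extends to Borel $g$ by approximation in $L^1$ of the laws at the two times being compared.

*Step 3: constants.* We have $1+\mu\le\Xi\le(\xi-\frac12)(B^2+2a_0)$. Since $\log_2y\le y/2+0.1$ for all $y>0$, we also have $\log_2(\xi-\frac12)\le\xi/2-0.15$. Lemma 3 now gives
$$\frac{T\,\partial^+R(T)}{R(T)}\le\Xi-\frac\xi2+2+\log_2(1+\mu)\le\Xi+1.85+\log_2(B^2+2a_0).$$
Here $\Xi=B^2/2+b\sqrt TB+\Lambda_*(B)$.

For the first choice of $\Lambda_*$, use $1.85+2\log_2B\le2B$, which holds for $B\ge1.66$. For the second, use $B^2+2a_0\le(B+\nu)^2$ and
$$L(B)+1.85+2\log_2(B+\nu)\le L(B)+3\log(2B+2\nu)=\log K(R(T)).$$
This proves (15). ∎

*Proof of Theorems 1 and 2.* First let $U$ be open and nonempty. Then $R>0$ on $(0,\infty)$ by ellipticity. The function $R$ is left-continuous because the paths are continuous, and right-continuous by (15). Since $d(t)^2/2=t\log(4/R(t))$, Lemma 4 gives
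$$\partial^+(-d)(t)\le b+\frac{\nu+2}{\sqrt t}.$$
Integrating proves (4).

Since $K$ is decreasing, Lemma 4 also gives
$$\partial^+(-d^2/2)\le b\,d+\log K(p)\qquad\text{on }[T_0,T].$$
Let $\bar d(t)=d(T_0)-b(t-T_0)$. If $\bar d(T)\le d(T)$, then (5) follows from $K\ge1$. Otherwise, let $t_1$ be the last time in $[T_0,T]$ at which $d\ge\bar d$. On $(t_1,T)$,
$$\partial^+\big(\bar d^{\,2}-d^2\big)/2\le b(d-\bar d)+\log K(p)\le\log K(p).$$
Hence $d(T)^2\ge\bar d(T)^2-2(T-T_0)\log K(p)$, which is (5).

If $U$ is closed, apply these results to its open $1/i$-neighborhoods. A continuous path on a compact interval that meets all of them meets $U$. Their risks therefore decrease to $R$, and both inequalities pass to the limit. ∎

### C. Proof of Theorem 3

It suffices to prove (12) at the point $x$ with the new value of $\kappa$. The remaining arguments then apply unchanged, and the coefficients need no mollification.

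Take $V(x)=0$ and rescale a time $t\le T$ to $1$ as in Appendix A. With $\omega'=\omega T$,
$$|\nabla V(y)|\le\omega'|y-x|,\qquad0\le\bar V(s):=\int V\rho_s\le\tfrac12\omega'm(s)^2.$$
Expanding $\|j+o+D\nabla V\|^2=\|c_0+k\|^2$ replaces (9) by
$$\|j\|^2=\|c_0+k\|^2+\dot S-2\,\tfrac{d}{ds}\bar V-\|o+D\nabla V\|^2.$$
On $(0,\delta)$ we use $\|o+D\nabla V\|^2\ge\frac12\|o\|^2-\kappa\omega'^2m^2$, and on $(\delta,1)$ we discard this term. The factor $\frac12$ changes the bound in (11) to $\frac n2\log(2e\mathcal N(1)/\delta)$.

Choose $\delta$ so that $\epsilon:=\kappa\omega'\delta<\frac12$. For $s\le\delta$ we have $\int_0^sw^{-1}=2\delta w(s)$, so the Cauchy–Schwarz inequality gives
$$m(s)^2\le2\kappa\delta E\,w(s)+O(\eta)(1+E).$$
Up to errors $O(\eta)(1+E)$, the two new terms satisfy
$$-2\int_0^1w\,\tfrac{d}{ds}\bar V\,ds\le\omega'\int_0^\delta\dot w\,m^2ds\le\epsilon E,\qquad\kappa\omega'^2\int_0^\delta w\,m^2ds\le\epsilon^2E.$$
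As before, $r_\eta$ stays bounded. For $z>1$, letting $\eta\to0$ yields
$$\frac{1-2\epsilon}{1+\delta}\,z^2\le\frac{G^2}n+\frac12\log\frac{2e\kappa z^2}\delta.$$
Take $\delta=1/(2z^2(1+2\kappa\omega'))$. Then $\delta+2\epsilon=1/(2z^2)$, so the left side is at least $z^2-\frac12$. This is (12) with $2\kappa(1+2\kappa\omega T)$ in place of $\kappa$. ∎

### D. Proof of Theorems 5 and 6 and Corollary 1

*Proof of Theorem 5, part 1.* Let $X_t=bt\,e_1+W_t$ and $U=\{y_1\ge h\}$. After reaching $U$, the process lies in $U$ at any given later time with probability at least $\frac12$. Hence
$$\mathsf Q(z_t)\le R(t)\le2\mathsf Q(z_t),\qquad z_t=(h-bt)/\sqrt t.$$
Take $h=\sqrt{T_0}B_p+bT_0$. Then $R(T_0)\le e^{-B_p^2/2}<p$. Since $[z_T]_+\le B_p$, the standard lower bound on the Gaussian tail gives
$$R(T)\ge\frac{e^{-[z_T]_+^2/2}}{\sqrt{2\pi}\,(1+[z_T]_+)}\ge\frac{\Pi(p)}{3(1+B_p)}.$$
Now decrease $h$ until $R(T_0)=p$. This only increases $R(T)$.

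*Part 2.* For a ball of radius $h$, Lévy's inequality places $R(t)$ between $\mathbb P(|W_t|\ge h)$ and twice that value. Thus $R(t)\asymp h^{n-2}e^{-h^2/(2t)}$ as $h\to\infty$. The claim follows because $B_p\asymp h$.

*Part 3.* Let $a:[0,\infty)\to[1,\kappa]$ be smooth and eventually constant. Take
$$D(y)=a(|y|^2/n)I,\qquad c=0,\qquad X_0=0,\qquad U=\{|y|^2\ge2\kappa n\}.$$
Put $Y_t=|X_t|^2/n$ and $\psi(s)=\int_0^sa^{-1}$. Since $D\nabla[\psi(|y|^2/n)]=2y/n$, Itô's formula gives
$$\psi(Y_t)=t+M_t,\qquad d\langle M\rangle_t=\frac{4Y_t}{n\,a(Y_t)}\,dt,$$
where $M$ is a martingale. From $Y/a(Y)\le\kappa\psi(Y)$ we get $\mathbb E\langle M\rangle_t\le2\kappa t^2/n$. So $Y_t\to\psi^{-1}(t)$ locally uniformly in probability as $n\to\infty$, and $n\langle M\rangle_t$ has a deterministic limit. By the martingale central limit theorem [19, Theorem 7.1.4], $\sqrt nM$ converges to a continuous Gaussian martingale with that limiting variance.

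Let
$$t_*=\int_0^{2\kappa}\frac{ds}{a(s)},\qquad s_*^2=4\int_0^{2\kappa}\frac{s\,ds}{a(s)^2}.$$
The hitting time of $U$ satisfies $\tau=t_*-M_\tau$ and tends to $t_*$ in probability. Hence $\sqrt n(\tau-t_*)$ converges in law to $N(0,s_*^2)$.

Apply the assumed monotonicity between the times $t_*-zs_*/\sqrt n$ and $t_*$, for $z>0$, and let $n\to\infty$. We obtain
$$\sqrt{t_*}\,\big(B_{\mathsf Q(z)}-B_{1/2}\big)\le\frac{\gamma zs_*}{2\sqrt{t_*}}.$$
Letting $z\to\infty$ gives $\gamma\ge2t_*/s_*$. Finally, let $a(s)$ tend uniformly to $\min\{\max\{s,1\},\kappa\}$. Then $t_*$ and $s_*^2/4$ both tend to $2+\log\kappa$. ∎

*Proof of Theorem 6.* Choose $\zeta\in(0,\pi/2)$ and $h$ with $T_0<2h<T\cos\zeta$. For $\epsilon\in(0,1]$ and $N\ge1$, take $X_0=0$, $U=\{y_1\ge Nh\}$ and
$$dX^1=\epsilon\,dW^1-\sin(NX^2)\,dW^2,\qquad dX^2=dW^2.$$
The matrix $D$ has determinant $\epsilon^2$ and trace at most $3$, so $\kappa=9/\epsilon^2$ works for every $N$. By Itô's formula,
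$$X_t^1=\epsilon W_t^1+\frac{\cos(NW_t^2)-1}N+\frac N2\int_0^t\cos(NW_s^2)\,ds.$$
In particular $X_t^1\le\epsilon W_t^1+Nt/2$, so
$$R(T_0)\le\exp\Big(-\frac{N^2(h-T_0/2)^2}{2\epsilon^2T_0}\Big).$$

For large $N$, we have $X_T\in U$ whenever $W_T^1\ge0$ and $|W_t^2|<\zeta/N$ on $[0,T]$. Apply optional stopping to the martingale $\cos(\pi NW_t^2/(2\zeta))\,e^{\pi^2N^2t/(8\zeta^2)}$ to bound the probability of the second event. This gives
$$R(T)\ge\frac12\exp\Big(-\frac{\pi^2N^2T}{8\zeta^2}\Big).$$
Fix $\epsilon$ so small that $\theta(h-T_0/2)^2/(2\epsilon^2T_0)>\pi^2T/(8\zeta^2)$, and let $N\to\infty$. ∎

*Proof of Corollary 1.* Let $p_*$ be the infimum of $R(T_0)$ over members of the class with $R(T)>\varepsilon$. Then $M^*=\lceil\log\delta_0/\log(1-p_*)\rceil$, so it suffices to estimate $\log(1/p_*)$. Put $\beta=\sqrt{2\log(1/\varepsilon)}$.

Suppose $R(T)>\varepsilon$ and $R(T_0)=p$. Theorem 1 gives $B_p=O(\beta)$, so $\log K(p)=O(\log\beta)$. Theorem 2 then gives
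$$\sqrt{T_0}\,B_p\le\sqrt T\beta+b(T-T_0)+O(\beta^{-1}\log\beta).$$
Conversely, choose $p$ so that
$$\sqrt{T_0}\,B_p=\sqrt T\,(\beta-2\beta^{-1}\log\beta)+b(T-T_0).$$
Then $\Pi(p)\sim\varepsilon\beta^2$, so the system in part 1 of Theorem 5 has $R(T)>\varepsilon$ for small $\varepsilon$. Squaring the two displayed relations proves the claim. ∎
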